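\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\Poly}{{\mathsf{P}}}
\newcommand{\coNP}{{\mathsf{coNP}}}
\newcommand{\NC}{{\mathsf{NC}}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Cl}{\mathfrak{C}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{\mathsf{cost}}
\newcommand{\SLEP}{\mathcal{SLEP}}
\newcommand{\SEP}{\mathcal{SEP}}

\newcommand{\decisionpb}[4]{\bigskip\noindent\fbox{\parbox{.97\textwidth}{
{#1} ({#2})\\
{\bf Input:} #3\\
{\bf Question:} #4
}}\bigskip}

\hideLIPIcs
\nolinenumbers

\title{What Can One Sequence of Local Complementations Do?}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
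\ccsdesc{Mathematics of computing~Graph theory}
\keywords{Local complementation, permutation groups, parallel algorithms}

\begin{document}

\maketitle

\begin{abstract}
  A sequence of local complementations can be applied to every graph on a
  vertex set $V$, so it defines a permutation of these graphs. It is well
  understood where a sequence can send one graph. We determine what it can do
  to all graphs at once.

  Every even permutation of the local equivalence class of a connected graph is
  realized by a sequence, and different such classes can be permuted in this way
  independently. For $n=|V|\ge4$, the group generated by local complementations
  has a normal subgroup with quotient $\ZZ_2^n$ that is a direct product of
  alternating groups, one for each class of connected graphs on three or more
  vertices of $V$.

  The result is effective. If some sequence simultaneously transforms graphs
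  $G_1,\dots,G_k$ on $V$ into $H_1,\dots,H_k$, then one of length $\O(kn^5)$
  does, and it can be found in polynomial time. Deciding whether such a sequence
  exists is in $\NC^2$, with $k$ part of the input. In contrast, deciding
  whether two sequences have the same effect on all graphs is $\coNP$-complete.
\end{abstract}

\section{Introduction}

To locally complement a graph $G$ at a vertex $v$ is to exchange edges and
non-edges among the neighbors of $v$. The result is written $G*v$, and $G*s$
denotes the result of doing so along a sequence of vertices $s$. The graphs of
the form $G*s$ are \emph{locally equivalent} to $G$, and they form its
\emph{class}.

Concha-Vega~\cite{concha26} recently proved that local equivalence can be
decided in $\NC^2$, whereas computing one edge of $G*s$ is $\Poly$-complete. The
hardness proof treats $s$ as a program and $G$ as its data. Each of its gadgets
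must work on all its possible inputs with one and the same sequence. The theory
of local equivalence does not say when this requirement can be met, because it
chooses the sequence after seeing the graph. This raises a basic question: which
maps from graphs to graphs can a fixed sequence compute?

We answer the question completely. There are three evident constraints. A
sequence acts on each connected component separately, it permutes each class,
and the signs of these permutations depend only on which vertices occur an odd
number of times. The first contribution of this work is that there is no other
constraint (Theorem~\ref{thm:group}). In particular, for $n=|V|\ge4$, the group
$\Gamma_V$ generated by local complementations on the graphs with vertex set $V$
has order
\[
  |\Gamma_V| \;=\; 2^n\prod_{\cC}\frac{|\cC|!}{2},
\]
where $\cC$ ranges over the classes of connected graphs on three or more
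vertices of $V$.

The second contribution is that short sequences suffice. Any three locally
equivalent connected graphs on $V$ can be permuted cyclically by a sequence of
length $\O(n^5)$ that fixes each of the other $2^{\binom n2}-3$ graphs. More
generally, let $G_1,\dots,G_k$ be distinct connected graphs on $V$, and let
$H_1,\dots,H_k$ be distinct graphs with $H_i$ locally equivalent to $G_i$. If
each class involved has at least two members that are not among the $G_i$, then
a single sequence of length $\O(kn^5)$ sends every $G_i$ to $H_i$.
Theorem~\ref{thm:criterion} gives the exact criterion for arbitrary lists of
graphs, with the same bound on the length.

We then introduce the \emph{Simultaneous Local Equivalence Problem} ($\SLEP$),
which asks whether such a common sequence exists. On its face this is a
reachability problem among exponentially many $k$-tuples of graphs, with no
evident short certificate. We show that it is in $\NC^2$, which extends the
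theorem of~\cite{concha26} from one pair of graphs to arbitrarily many. On the
other hand, deciding whether two sequences define the same permutation is
$\coNP$-complete.

\subsection{Previous work}

Bouchet~\cite{bouchet91} showed how to recognize locally equivalent graphs in
polynomial time. Local complementation also describes local Clifford equivalence
of graph states~\cite{van04}, which has motivated the computation of the classes
of small graphs~\cite{adcock20}. A recent account of Bouchet's theory is given
in~\cite{goodenough26}. These works concern the class of one graph, that is, the
orbits of $\Gamma_V$.

Two earlier papers take a group-theoretic view. Ehrenfeucht, Harju and
Rozenberg~\cite{ehrenfeucht04} proved that local complementations composed with
global complementation, or with switching, generate groups that are transitive
on all graphs on $V$. Brijder and Hoogeboom~\cite{brijder11} showed that pivot
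and loop complementation on set systems generate a copy of $S_3$ at each vertex.
Translating a sequence into those operations depends on the graph to which it is
applied, so their group is different from $\Gamma_V$. To our knowledge, neither
$\Gamma_V$ nor the group it induces on a general class had been determined.

Our result is of the same kind as Wilson's theorem on sliding
puzzles~\cite{wilson74} and the theorem of Cameron and Fon-Der-Flaass on
toggling order ideals~\cite{cameron95}; see also~\cite{striker16,bloom23}. As is
usual for such theorems, we prove primitivity and exhibit a 3-cycle. The
polynomial bound needs a further argument, since a class can be exponentially
large. For this we borrow Barrington's simulation of formulas by commutators in
$A_5$~\cite{barrington89}. The work lies in making a sequence test edges of an
unknown graph, including distant ones, without side effects.

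\section{Preliminaries}

Graphs are finite, simple and labeled. A \emph{graph on $W$} has vertex set $W$,
and $G[W]$ denotes an induced subgraph. Sequences are written as words and
applied from left to right. Since $G*vv=G$, the sequences over $W$ form a group
$F_W$ once factors $vv$ are cancelled. The inverse of a sequence is its
reversal. The following facts are immediate from the definition.

\begin{description}
  \item[(F1)] If $s$ is a sequence over $W\subseteq V(G)$, then
    $(G*s)[W]=G[W]*s$.
  \item[(F2)] Local complementation at $v$ preserves the vertex sets of the
    components, and only affects the component of $v$.
  \item[(F3)] Local complementation at $v$ changes no pair that contains $v$ or
    a non-neighbor of $v$. Hence $G*xy=G*yx$ if $x$ and $y$ are not adjacent.
  \item[(F4)] If $y$ and $z$ are distinct neighbors of $x$, then $G$ and $G*xy$
    differ on the pair $\{y,z\}$.
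\end{description}

A class is \emph{connected} if its members are. For $|W|\ge3$, the
\emph{complete class} on $W$ consists of the complete graph and the $|W|$ stars.
A vertex $v$ acts on it by transposing the complete graph and the star with
center $v$. If $|W|=3$, this is the only connected class.

\subsection{Permutation Groups}

Permutations act on the right. We write $g^h=h^{-1}gh$ and
$[g,h]=g^{-1}h^{-1}gh$, and $\supp g$ is the set of points moved by $g$. A
\emph{block} of a group action is a set whose images are all equal to it or
disjoint from it. A transitive action is \emph{primitive} if every block with at
least two points is the whole set.

We use the following classical results~\cite{dixon96}. A primitive group that
contains a 3-cycle contains the alternating group (Jordan's theorem). For
$m\ge5$, the group $A_m$ is simple and non-abelian, its 3-cycles are conjugate
in it, and every nontrivial normal subgroup of $S_m$ contains it. If also
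$m\ne6$, every automorphism of $A_m$ or $S_m$ is conjugation by an element of
$S_m$. Every element of $A_5$ is a commutator in $A_5$, and is a product of at
most two 3-cycles. The next two lemmas are also standard.

\begin{lemma}\label{lem:commutator}
  Let $g,h$ be permutations and $I=\supp g\cap\supp h$. If $Ig$ and $Ih$ are
  disjoint from $I$, then $[g,h]$ is the product of the disjoint 3-cycles
  $(p,\,ph,\,pg)$ over $p\in I$. In particular, if $|I|=1$, then $[g,h]$ is a
  3-cycle.
\end{lemma}

\begin{proof}
  For $p\in I$, the points $pg^{\pm1}$ are fixed by $h$ and the points
  $ph^{\pm1}$ are fixed by $g$. Applying $g^{-1}h^{-1}gh$ therefore gives
  $p\mapsto ph\mapsto pg\mapsto p$. Now let $q\notin I\cup Ig\cup Ih$. If
  $q\in\supp g$, then $h$ fixes $q$ and $qg^{-1}$. Otherwise $g$ fixes $q$ and
  $qh^{-1}$. In both cases $[g,h]$ fixes $q$.
\end{proof}

\begin{lemma}\label{lem:chain}
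  Suppose that the supports of $m$ given 3-cycles form a connected hypergraph.
  Then every 3-cycle on the union of the supports is a product of $\O(m)$ of
  them, with repetitions. The product can be found in polynomial time.
\end{lemma}

\begin{proof}
  Order the supports so that each one after the first meets an earlier one. Let
  $a,b$ be two points of the first, and put $c_q=(a,b,q)$. If a support meets
  $\{a,b\}$, then its 3-cycle and the first one generate the alternating group
  on at most five points. So $c_q$ has bounded length for each of its points
  $q\ne a,b$. Otherwise the support contains an earlier point $p$, and for each
  of its other points $q$, the cycle $c_q$ is the conjugate of $c_p$ by the new
  3-cycle or its inverse. Thus every $c_q$ has length $\O(m)$. Any 3-cycle is a
  bounded product of the $c_q$.
\end{proof}

\subsection{Side Effects and Small Classes}

A sequence over $W$ that fixes $G[W]$ may still change other pairs of $G$.
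Part~(c) of the next lemma limits these side effects. Parts~(a) and~(b) are
well-known identities, see~\cite{oum05}. The proof uses the matrix description
of local complementation from~\cite{bouchet91,van04}.

\begin{lemma}\label{lem:relations}
  Let $G$ be a graph and $x,y,z$ distinct vertices.
  \begin{description}
    \item[(a)] If $x,y$ are not adjacent, then $(xy)^2$ fixes $G$. If they are
      adjacent, then $(xy)^3$ fixes $G$.
    \item[(b)] If $x,y,z$ form a triangle, then $xyx\,yzy\,zxz$ fixes $G$.
    \item[(c)] If $s_1,\dots,s_4$ are sequences over $W\subseteq V(G)$ that fix
      $G[W]$, then $s_1^6$ and $[[s_1,s_2],[s_3,s_4]]$ fix $G$.
  \end{description}
\end{lemma}

\begin{proof}
  Let $A$ be the adjacency matrix of $G$ over $\FF_2$, and let $L(G)$ be the
  space of all pairs $(p,Ap)$. Such a pair has the coordinate
  $(p_w,(Ap)_w)^{\mathsf T}\in\FF_2^2$ at each vertex $w$. Put
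  \[
    P=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
    Q=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
  \]
  These involutions generate a group isomorphic to $S_3$, and $PQP=QPQ$.

  Applying $P$ at $v$ and $Q$ at every neighbor of $v$ maps $L(G)$ onto
  $L(G*v)$. Indeed, with $a=Ae_v$, the adjacency matrix of $G*v$ is
  $A'=A+aa^{\mathsf T}+\operatorname{diag}(a)$, and
  \[
    A'\bigl(p+(a^{\mathsf T}p)e_v\bigr)=Ap+\operatorname{diag}(a)p.
  \]
  Composing along a sequence $s$ over $W$ gives matrices $M_w$ that together map
  $L(G)$ onto $L(G*s)$. For $w\in W$, the matrix $M_w$ depends only on $s$ and
  $G[W]$. For $w\notin W$, it is the identity or $Q$. So if $M_w$ is the
  identity for all $w\in W$, then the adjacency matrices of $G$ and $G*s$ differ
  by a diagonal matrix, and $G*s=G$.

  This criterion gives all three parts. In~(a), the matrices at $x$ and $y$ are
  both $P^2$ in the first case, and are $(QP)^3$ and $(PQ)^3$ in the second.
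  In~(b), the factor $xyx$ restores the triangle and contributes $PQP$ at $x$
  and $y$ and the identity at $z$. So each of the three vertices receives the
  involution $PQP$ twice. In~(c), the matrices at $w\in W$ multiply under
  concatenation of sequences that fix $G[W]$, and sixth powers and double
  commutators are trivial in $S_3$.
\end{proof}

\begin{corollary}\label{cor:edge}
  In a connected graph $G$ with at least three vertices, two vertices $x,y$ are
  adjacent if and only if $(xy)^2$ moves $G$.
\end{corollary}

\begin{proof}
  By Lemma~\ref{lem:relations}(a), it suffices to show that $yx$ moves $G$ when
  $x,y$ are adjacent. Some third vertex is adjacent to $x$ or $y$. By~(F4), one
  of the mutually inverse sequences $xy$ and $yx$ moves $G$, and hence both do.
\end{proof}

A \emph{paw} is a triangle with one pendant vertex.

\begin{lemma}\label{lem:small}
  Let $\cC$ be a connected class on $W$, with $|W|\ge4$.
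  \begin{description}
    \item[(a)] If $\cC$ is not complete, then $|\cC|\ge11$. If moreover $|W|=4$,
      then $\cC$ contains a paw.
    \item[(b)] For each $v\in W$, there are at least five distinct graphs $H-v$
      with $H\in\cC$.
  \end{description}
\end{lemma}

\begin{proof}
  (a) On four vertices, the connected graphs outside the complete class are 3
  cycles, 6 copies of $K_4$ minus an edge, 12 paws and 12 paths. Single local
  complementations lead back and forth between consecutive types in this list.
  So each of their classes contains all four types. As each contains a cycle,
  there are at most three such classes and they all have the same size, which is
  at least $33/3=11$.

  For larger $W$, take $G\in\cC$. Since $G$ is not complete, some vertex $y$ has
  two non-adjacent neighbors. Extend them to a maximal independent set $I$ of
  neighbors of $y$. Since $G$ is connected and is not a star, some
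  $w\notin I\cup\{y\}$ has a neighbor in $I\cup\{y\}$. By maximality it has a
  neighbor $x\in I$. For $z\in I\setminus\{x\}$, the graph $G[\{w,x,y,z\}]$ is
  connected and is neither complete nor a star. The bound follows from~(F1).

  (b) Choose a connected induced subgraph on four vertices that contains $v$.
  By~(F1), we may assume that it is the whole graph. Then $\cC$ contains a path
  or a star, in which $v$ is an end of a pendant edge $\{x,y\}$. The sequence
  $xyx$ exchanges the labels $x$ and $y$. So $\cC$ contains a tree in which $v$
  is a leaf and a tree in which it is not. The first yields, by~(F1), all four
  connected graphs on $W\setminus\{v\}$. The second yields a disconnected one.
\end{proof}

\subsection{Problems of Interest}

The first problem asks for one sequence that serves several graphs.

\decisionpb
{Simultaneous Local Equivalence Problem}
{$\SLEP$}
{Adjacency matrices of graphs $G_1,\dots,G_k,H_1,\dots,H_k$ on a set $V$.}
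{Is there a sequence $s$ over $V$ with $G_i*s=H_i$ for all $i$?}

We rely on two known results about the case $k=1$, and need them only for
connected graphs.

\begin{theorem}[From~{\cite{bouchet91}}; see also~{\cite[Lemma~4.2]{zhang26}}]
  \label{thm:bouchet}
  Given locally equivalent connected graphs $G,H$ with $n$ vertices, a sequence
  $s$ of length $\O(n)$ with $G*s=H$ can be computed in polynomial time.
\end{theorem}

\begin{theorem}[From~{\cite{concha26}}]\label{thm:lep}
  Deciding whether two connected graphs are locally equivalent is in $\NC^2$.
\end{theorem}

The second problem is the word problem of the groups $\Gamma_V$.

\decisionpb
{Sequence Equivalence Problem}
{$\SEP$}
{A set $V$ and two sequences $s,t$ over $V$.}
{Is $G*s=G*t$ for every graph $G$ on $V$?}

\section{Every 3-Cycle of a Connected Class Is a Sequence}

This section constructs 3-cycles without regard to their length. They are
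obtained by induction on the number of vertices, so the sequences built for a
small vertex set must also behave well inside larger graphs.

\subsection{Primitivity}

\begin{lemma}\label{lem:odd}
  If $G[U]$ is connected and $|U|=3$, then some sequence over $U$ of length $9$
  or $11$ fixes $G$.
\end{lemma}

\begin{proof}
  For a triangle, use Lemma~\ref{lem:relations}(b). For a path, conjugate that
  sequence by the middle vertex.
\end{proof}

\begin{lemma}\label{lem:primitive}
  If $|W|\ge3$, then $F_W$ acts primitively on every connected class on $W$.
\end{lemma}

\begin{proof}
  Let $\cB$ be a block with at least two graphs, and let $\Lambda\le F_W$ be its
  setwise stabilizer. Any sequence that fixes a member of $\cB$ lies in
  $\Lambda$. Let $D$ be the graph on $W$ whose edges are the pairs on which
  some two members of $\cB$ differ. If $\{x,y\}$ is an edge of $D$, then
  Lemma~\ref{lem:relations}(a) puts both $(xy)^2$ and $(xy)^3$ in $\Lambda$.
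  Hence $xy\in\Lambda$.

  We claim that $D$ is connected. Otherwise, let $U\ne W$ be the vertex set of a
  component of $D$ that has an edge. The members of $\cB$ are connected, so one
  of them has an edge $\{x,z\}$ with $x\in U$ and $z\notin U$. This is not an
  edge of $D$, so all members have it. Choose a neighbor $y$ of $x$ in $D$, and
  $G\in\cB$ in which $x,y$ are adjacent. Then $G*xy\in\cB$ differs from $G$ on
  $\{y,z\}$ by~(F4). This contradicts $z\notin U$.

  Since $(xy)(yz)=xz$ and $D$ is connected, $\Lambda$ contains every sequence of
  even length. By Lemma~\ref{lem:odd}, it also contains one of odd length.
  Therefore $\Lambda=F_W$, and $\cB$ is the whole class.
\end{proof}

\subsection{Clean Gadgets}

Let $Y$ be a set of graphs on $W$. A sequence over $W$ is \emph{confined to $Y$}
if it fixes every graph $G$ with $V(G)\supseteq W$ and $G[W]\notin Y$. A
\emph{clean 3-cycle} is a sequence over $W$ that cyclically permutes a set $Y$
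of three graphs on $W$ and is confined to $Y$. By~(F1), it moves a graph $G$
exactly when $G[W]\in Y$. Its conjugates in $F_W$ are again clean 3-cycles.

\begin{lemma}\label{lem:clean}
  Let $\cC$ be a connected class on $W$, with $|W|\ge4$. Suppose that every
  3-cycle of $\cC$ is induced by a sequence over $W$ of length at most $\ell$
  that fixes all other graphs on $W$. Then every 3-cycle of $\cC$ is induced by
  a clean 3-cycle. If $|\cC|\ge9$, its length can be taken to be $\O(\ell)$.
\end{lemma}

\begin{proof}
  Let $Y\subseteq\cC$ have five elements. Every element of $\Alt(Y)$ is a double
  commutator $[[\alpha_1,\alpha_2],[\alpha_3,\alpha_4]]$ in $\Alt(Y)$. Replace
  each $\alpha_i$ by a product of at most two of the given sequences. These fix
  all graphs on $W$ outside $Y$, so the result is confined to $Y$ by
  Lemma~\ref{lem:relations}(c). Its length is at most $32\ell$.

  Suppose that $|\cC|\ge9$, and let $(H,H',H'')$ be the desired 3-cycle. Choose
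  two 5-cycles of $\cC$ whose supports meet only in $H$, the first sending $H$
  to $H''$ and the second sending $H$ to $H'$. Induce them by sequences $g$ and
  $h$ confined to their supports. Apply Lemma~\ref{lem:commutator} to the graphs
  on any superset of $W$. Here $I=\{G: G[W]=H\}$, and so $[g,h]$ is the required
  clean 3-cycle.

  If $|\cC|<9$, then $\cC$ is complete by Lemma~\ref{lem:small}(a). For distinct
  $x,y\in W$, the sequence $r=(xy)^2$ cyclically permutes the complete graph and
  the stars centered at $x$ and $y$. By Lemma~\ref{lem:relations}(a), it fixes
  every $G$ such that $G[W]$ is one of the other stars. A 3-cycle is conjugate
  to its inverse in $A_5$. So there is a sequence $g$, confined to five members
  of $\cC$, such that $r^g$ acts on $\cC$ as $r^{-1}$. Then $[r,g]=r^{-1}r^g$
  acts on $\cC$ as $r$. It fixes $G$ when $G[W]$ is one of the other stars,
  because $r$ and $r^g$ both do. It fixes $G$ when $G[W]\notin\cC$, because $g$
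  fixes all such graphs. Thus it is a clean 3-cycle, and its conjugates give all
  3-cycles of $\cC$.
\end{proof}

\subsection{Building 3-Cycles}

The next lemma separates one class from all the others.

\begin{lemma}\label{lem:separate}
  Let $|W|\ge4$, and suppose that $F_W$ induces at least the alternating group
  on every connected class on $W$. Then every even permutation of such a class
  $\cC$ is induced by a sequence that fixes all graphs on $W$ outside $\cC$.
\end{lemma}

\begin{proof}
  For a class $\cD\ne\cC$ on $W$, let $N_\cD$ be the kernel of the action of
  $F_W$ on $\cD$. We first show that $N_\cD$ acts nontrivially on $\cC$.

  If $\cD$ is disconnected, a member of $\cC$ has an edge $\{x,y\}$ whose ends
  lie in different components of the members of $\cD$. Then $(xy)^2$ lies in
  $N_\cD$ and moves that member, by Lemma~\ref{lem:relations}(a) and
  Corollary~\ref{cor:edge}.

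  Let $\cD$ be connected, and suppose that $N_\cD$ acts trivially on $\cC$. Then
  the group induced on $\cC$ is a quotient of the group induced on $\cD$. Both
  are alternating or symmetric of degree at least five. So the quotient map is
  an isomorphism and $|\cC|=|\cD|$. This size is not six, since by
  Lemma~\ref{lem:small}(a) both classes would then be the complete class. The
  isomorphism therefore comes from a bijection between $\cD$ and $\cC$, and
  corresponding graphs have the same stabilizer in $F_W$. By
  Corollary~\ref{cor:edge} they are equal, a contradiction.

  Since $N_\cD$ is normal, its image on $\cC$ contains $\Alt(\cC)$. If two
  normal subgroups of $F_W$ have this property, then so does their intersection:
  it contains their mutual commutators, and $\Alt(\cC)$ is generated by its
  commutators. Intersecting over all $\cD\ne\cC$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:cycles}
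  Every 3-cycle of a connected class on $W$, with $|W|\ge4$, is induced by a
  clean 3-cycle.
\end{theorem}

\begin{proof}
  We use induction on $|W|$. By Lemmas~\ref{lem:clean} and~\ref{lem:separate},
  it suffices to show that $F_W$ induces at least the alternating group on each
  connected class $\cC$ on $W$. This is clear for the complete class, so assume
  that $\cC$ is not complete. By Lemmas~\ref{lem:commutator}
  and~\ref{lem:primitive} and Jordan's theorem, it is enough to find sequences
  $g,h$ such that exactly one member of $\cC$ is moved by both.

  Let $|W|=4$. The class contains a paw, say with triangle $a,b,d$ and with $c$
  adjacent to $d$. Put $g=(ac)^3$ and $h=(bc)^3$. In a member of $\cC$ moved by
  both, $c$ is adjacent to neither $a$ nor $b$, by Lemma~\ref{lem:relations}(a).
  So $c$ is a leaf attached to $d$. On such a graph $g$ acts as $a$ and $h$ acts
  as $b$. Both move it exactly when $a$ and $b$ have degree two, that is, when
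  it is the chosen paw.

  Let $|W|\ge5$. Choose $G\in\cC$ with the largest number of edges, and two
  vertices $u,v$ at maximum distance in $G$. They are not adjacent, because $G$
  is not complete. Both $G-u$ and $G-v$ are connected: if $u$ separated some
  vertex from $v$, that vertex would be farther from $v$ than $u$ is, and
  symmetrically.

  Put $R=W\setminus\{u,v\}$. By Lemma~\ref{lem:small}(b), we can choose
  $H_1,H_2$ in the class of $G-u$, and then $H_3,H_4$ in the class of $G-v$, so
  that
  \[
    G[R],\quad H_1[R],\quad H_2[R],\quad H_3[R],\quad H_4[R]
  \]
  are distinct. By induction there are clean 3-cycles $g$ on $\{G-u,H_1,H_2\}$
  and $h$ on $\{G-v,H_3,H_4\}$. Both move $G$. If both move a graph $G'$ on $W$,
  then $G'-u$ lies in the first triple and $G'-v$ in the second. Restricting to
  $R$ shows that $G'-u=G-u$ and $G'-v=G-v$. So $G'$ is either $G$ or $G$ with
  the edge $\{u,v\}$ added. The latter has too many edges to belong to $\cC$.
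\end{proof}

\section{3-Cycles of Polynomial Length}

The preceding induction gives no useful bound on length. We now use
Theorem~\ref{thm:cycles} only for sets of at most nine vertices. Up to renaming
vertices, this is a finite table of gadgets. Throughout this section $n=|V|$,
and all implied constants are absolute.

\subsection{Test Gadgets}\label{sub:tests}

Fix a set $S\subseteq V$ of six vertices and a connected graph $H_0$ on $S$. By
Lemma~\ref{lem:small}(a), its class has at least seven members. Fix distinct
members $H_0,H_1,\dots,H_6$. A product $f_0$ of two clean 3-cycles induces the
cycle $(H_0,H_1,H_2,H_3,H_4)$ and is confined to these five graphs. The same
holds for $f=f_0^6$. Moreover, $f^5=(f_0^5)^6$ fixes every graph on $V$, by
Lemma~\ref{lem:relations}(c).

Let $X$ be the set of graphs $G$ on $V$ with $G[S]=H_0$. The \emph{cell} of
$G\in X$ is $\{G*f^i: i\in\ZZ_5\}$. Each cell has five elements, and the cells
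partition $\supp f$. For $Z\subseteq X$ and $\alpha\in\Alt(\ZZ_5)$, define a
permutation $\alpha_Z$ of the graphs on $V$ by
\[
  \alpha_Z:\quad G*f^i\longmapsto G*f^{i\alpha}\qquad (G\in Z,\ i\in\ZZ_5),
\]
where $i\alpha$ is the image of $i$ under $\alpha$, and all other graphs are
fixed. Thus $\alpha_Z$ applies $\alpha$ to exactly those cells that pass the
test $Z$. Let $\cost(Z)$ be the least $\ell$ such that each of the sixty
permutations $\alpha_Z$ is induced by a sequence of length at most $\ell$, or
infinity if there is no such $\ell$.

For a graph $J$ on a set $T$ with $S\subseteq T\subseteq V$ and $J[S]=H_0$, put
$Z(J)=\{G\in X: G[T]=J\}$. In particular $X=Z(H_0)$.

\begin{lemma}\label{lem:test}
  If $J$ is connected and $|T|\le9$, then $\cost(Z(J))=\O(1)$.
\end{lemma}

\begin{proof}
  Applying sequences over $S$ to $J$ gives graphs $J',J''$ in its class with
  $J'[S]=H_5$ and $J''[S]=H_6$. Let $g$ be a clean 3-cycle on $\{J,J',J''\}$.
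  Among the graphs on $V$, we have $\supp g\cap\supp f=Z(J)$. By
  Lemma~\ref{lem:commutator}, and since $f$ fixes $G*g$ for $G\in Z(J)$,
  \[
    [g,f]^{f^i}=\prod_{G\in Z(J)}\bigl(G*f^i,\ G*f^{i+1},\ G*g\bigr)
    \qquad(i\in\ZZ_5).
  \]
  For each $G\in Z(J)$, consider its cell together with $G*g$. These six-element
  sets are disjoint. The five displayed permutations act in the same way on all
  of them, and generate $A_6$ there by Lemma~\ref{lem:chain}. So each
  $\alpha_{Z(J)}$ is a bounded product of these five.
\end{proof}

Tests are combined as in Barrington's theorem~\cite{barrington89}. The
identities $[\alpha_Z,\beta_{Z'}]=[\alpha,\beta]_{Z\cap Z'}$ and
$\alpha_{X\setminus Z}=\alpha_X(\alpha_Z)^{-1}$ give
\begin{equation}\label{eq:cost}
  \cost(Z\cap Z')\le2\cost(Z)+2\cost(Z'),\qquad
  \cost(X\setminus Z)\le\cost(Z)+\O(1).
\end{equation}
By using a balanced binary tree, an intersection of $m$ sets of cost at most
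$\ell$ has cost at most $4^{\lceil\log_2m\rceil}\ell\le4m^2\ell$.

For $G'\in X$ and $S\subseteq T\subseteq V$, let $Z(G',T)$ be the set of graphs
in $X$ that agree with $G'$ on every pair with at least one vertex in $T$.

\begin{lemma}\label{lem:rows}
  If $G'[T]$ is connected and $|T|\le8$, then $\cost(Z(G',T))=\O(n^2)$.
\end{lemma}

\begin{proof}
  This set is the intersection of the sets $Z(G'[T\cup\{y\}])$ over $y\in V$, so
  it suffices to show that each has bounded cost. If $G'[T\cup\{y\}]$ is
  connected, this is Lemma~\ref{lem:test}. Otherwise $y$ has no neighbor in $T$.
  The set is then obtained from $Z(G'[T])$ by removing $Z(J)$ for each of the at
  most $255$ connected graphs $J$ on $T\cup\{y\}$ that extend $G'[T]$. Its cost
  is bounded by Lemma~\ref{lem:test} and~(\ref{eq:cost}).
\end{proof}

\subsection{Isolating One Graph}

So far only pairs with a vertex near $S$ can be tested. To reach a distant
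vertex, we shorten a path to it by local complementations, run a test, and undo
the shortening. The path is chosen for one particular graph, and the proof checks
that no other graph passes all the tests.

\begin{lemma}\label{lem:isolate}
  If $G_0\in X$ is connected, then $\cost(\{G_0\})=\O(n^4)$.
\end{lemma}

\begin{proof}
  Put $Z_0=Z(G_0,S)$. For $x\notin S$, choose a shortest path
  $x_0,x_1,\dots,x_d=x$ in $G_0$ from $S$ to $x$, with $x_0\in S$. Let
  $t=x_2x_3\cdots x_{d-1}$, which is empty if $d\le2$, and let
  $T=S\cup\{x_1,x\}$. The path is induced, so the successive vertices of $t$
  make $x_1$ adjacent to $x_3,x_4,\dots,x_d$ in turn.

  In any graph of $Z_0$, the vertices of $t$ lie outside $S$ and have no
  neighbor in $S$. By~(F3), this remains true after any sequence made of these
  vertices and vertices of $S$. It follows from~(F3) that $t$ changes no pair
  meeting $S$, that it permutes $Z_0$, and that
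  \begin{equation}\label{eq:commute}
    G*f^it=G*tf^i\qquad(G\in Z_0,\ i\in\ZZ_5).
  \end{equation}
  In particular $(G_0*t)[T]$ is connected. By Lemma~\ref{lem:rows}, the set
  $Z'=Z(G_0*t,T)$ has cost $\O(n^2)$, and it is contained in $Z_0$. Define
  \[
    Z_x=\{G\in Z_0: G*t\in Z'\}.
  \]
  By~(\ref{eq:commute}), $t$ maps the cells of $Z_x$ onto the cells of $Z'$ and
  preserves the positions within them. Hence
  $\alpha_{Z_x}=t\,\alpha_{Z'}\,t^{-1}$ as permutations of all graphs on $V$.
  So $Z_x$ has cost $\O(n^2)$, and $Z=Z_0\cap\bigcap_{x\notin S}Z_x$ has cost
  $\O(n^4)$.

  Clearly $G_0\in Z$. Let $G\in Z$, and let $\Delta$ be the set of pairs on
  which $G$ and $G_0$ differ. We show that no pair of $\Delta$ contains $x$, by
  induction on the distance $d$ from $S$ to $x$ in $G_0$. For $d=0$ this holds
  because $G\in Z_0$. For the inductive step, note that if a vertex has the same
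  neighborhood in two graphs, then complementing both at that vertex preserves
  the set of pairs on which they differ. By the induction hypothesis, this
  applies in turn to each vertex of the sequence $t$ chosen for $x$. So $G*t$
  and $G_0*t$ differ exactly on $\Delta$. As $G\in Z_x$, they agree on all pairs
  that contain $x$. This completes the induction, and $Z=\{G_0\}$.
\end{proof}

\subsection{Combining Gadgets}

Call a set of three graphs on $V$ \emph{cheap} if a sequence of length $\O(n^4)$
permutes them cyclically and fixes all other graphs on $V$.

\begin{lemma}\label{lem:link}
  Let $G$ be a connected graph on $V$, with $n\ge6$, and let $v\in V$. Then $G$
  and $G*v$ are joined by a chain of at most twelve cheap triples, in which
  consecutive triples intersect.
\end{lemma}

\begin{proof}
  Choose a three-element set $U\ni v$ with $G[U]$ connected. We first join $G$
  to $G*xy$ by two triples, for any distinct $x,y\in U$.

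  Extend $U$ to a six-element set $S$ such that $H_0=G[S]$ is connected. The
  class of $G[U]$ contains graphs with and without the edge $\{x,y\}$. So in
  Section~\ref{sub:tests} we may choose $H_1$ to differ from $H_0$ on this pair.
  By Lemma~\ref{lem:isolate}, the triple $Y=\{G,\,G*f,\,G*f^2\}$ is cheap. Put
  $w=(yx)^2$ if $x,y$ are adjacent in $G$, and $w=(xy)^3$ otherwise. By
  Lemma~\ref{lem:relations}(a), $G*w=G*xy$, while $w$ fixes $G*f$. The triple
  $Y*w$ is cheap by conjugation. It meets $Y$ and contains $G*xy$.

  Now let $r$ be the sequence given by Lemma~\ref{lem:odd}. Then $G*v=G*rv$, and
  $rv$ consists of at most six pairs of vertices of $U$. The subgraph induced on
  $U$ stays connected throughout. So the previous paragraph applies to each pair
  of distinct vertices in turn, and pairs of equal vertices have no effect.
\end{proof}

\begin{theorem}\label{thm:short}
  Every 3-cycle of a connected class on $n\ge4$ vertices is induced by a clean
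  3-cycle of length $\O(n^5)$. It can be computed from the three graphs in
  polynomial time.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:cycles}, we may assume $n\ge8$. The class then has at
  least nine members. By Theorem~\ref{thm:bouchet} and Lemma~\ref{lem:link}, any
  three of them lie in a connected hypergraph of $\O(n)$ cheap triples.
  Lemma~\ref{lem:chain} gives a sequence of length $\O(n^5)$ that induces the
  desired 3-cycle and fixes all other graphs on $V$. Lemma~\ref{lem:clean} then
  gives a clean one.

  Each step is explicit. The construction uses the finite table of gadgets,
  shortest paths, the algorithm of Theorem~\ref{thm:bouchet}, and the evaluation
  of sequences of polynomial length. The six further graphs needed in
  Lemma~\ref{lem:clean} are found by a search of the class that stops after nine
  members.
\end{proof}

\section{The Group $\Gamma_V$ and the Complexity of $\SLEP$}

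We now allow disconnected graphs. Let $\Cl_V$ be the set of all connected
classes on subsets $W\subseteq V$ with $|W|\ge3$. A sequence over $V$ acts on a
class on $W$ by ignoring the vertices outside $W$. By~(F2), this is how it acts
on a component with vertex set $W$. Components with at most two vertices never
change.

For a sequence $s$, let $\bar s\in\FF_2^V$ count the occurrences of each vertex
modulo two. For $\cC\in\Cl_V$, let $\sigma_\cC\in\FF_2^V$ indicate the vertices
that act on $\cC$ as odd permutations. The parity of $s$ on $\cC$ is then the
scalar product $\sigma_\cC\cdot\bar s$.

\subsection{Prescribing the Effect of a Sequence}

\begin{lemma}\label{lem:triangular}
  Let $\cC\in\Cl_V$ be a class on $W$. Every 3-cycle of $\cC$ is induced by a
  sequence $s$ over $W$ of length $\O(|W|^5)$ with $\bar s=0$. This sequence
  fixes all other graphs on $W$, and acts trivially on every class of $\Cl_V$
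  whose vertex set does not contain $W$.
\end{lemma}

\begin{proof}
  We first find a sequence that induces the 3-cycle, fixes the other graphs on
  $W$, and fixes every $G$ for which $G[W]$ is disconnected. For $|W|\ge4$, use
  Theorem~\ref{thm:short}.

  For $W=\{a,b,c\}$, the sequence $[(ab)^2,c]$ is a 3-cycle of $\cC$ by
  Lemma~\ref{lem:commutator}. If $G[W]$ is disconnected, it has an isolated
  vertex, which stays isolated under all sequences over $W$. If that vertex is
  $a$ or $b$, then $(ab)^2$ acts trivially. If it is $c$, then $c$ commutes with
  $a$ and $b$. Either way the commutator fixes $G$. Its conjugates give all
  3-cycles, since $F_W$ induces $\Sym(\cC)$.

  Let $s$ be the fourth power of the sequence found. It induces the same
  3-cycle, and $\bar s=0$. Given a graph on a set that does not contain $W$, add
  the remaining vertices of $V$ as isolated vertices. The result is disconnected
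  on $W$, so $s$ fixes it.
\end{proof}

Consider an instance of $\SLEP$ in which each $G_i$ is locally equivalent to
$H_i$. Its \emph{component pairs} are the pairs $(G_i[W],H_i[W])$, where $W$ is
the vertex set of a component of $G_i$ and $|W|\ge3$. Suppose that they define
an injective partial map $\pi$. Call $\cC\in\Cl_V$ \emph{saturated} if at most
one of its members lies outside the domain of $\pi$. On a saturated class, $\pi$
extends to a unique permutation. Let $\varepsilon_\cC\in\FF_2$ be its parity.

\begin{theorem}\label{thm:criterion}
  Let $G_1,\dots,G_k,H_1,\dots,H_k$ be graphs on a set $V$ of $n$ vertices. There
  is a sequence $s$ with $G_i*s=H_i$ for all $i$ if and only if the following
  conditions hold.
  \begin{description}
    \item[(i)] Each $G_i$ is locally equivalent to $H_i$.
    \item[(ii)] The component pairs define an injective partial map $\pi$. That
      is, two of them have equal first entries exactly when they have equal
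      second entries.
    \item[(iii)] Some $u\in\FF_2^V$ satisfies $\sigma_\cC\cdot u=\varepsilon_\cC$
      for all saturated classes $\cC$.
  \end{description}
  In that case, such a sequence of length $\O(kn^5)$ can be computed in time
  polynomial in $k$ and $n$.
\end{theorem}

\begin{proof}
  The conditions are necessary by~(F2), with $u=\bar s$.

  Conversely, start with a sequence $s$ of length at most $n$ such that
  $\bar s=u$. Process the classes that meet the domain of $\pi$ in order of
  non-decreasing number of vertices. Let $\cC$ be the current class, and let $D$
  be its intersection with the domain. There is a permutation $\theta$ of $\cC$
  that sends $C*s$ to $\pi(C)$ for every $C\in D$ and moves only graphs in
  $(D*s)\cup\pi(D)$. If $\cC$ is saturated, then $\theta$ is even by~(iii).
  Otherwise it can be made even, if necessary, by following it with a
  transposition of two graphs outside $\pi(D)$.

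  Now $\theta$ moves at most $2|D|+2$ graphs, so it is a product of $\O(|D|)$
  3-cycles. Append to $s$ the corresponding sequences from
  Lemma~\ref{lem:triangular}. This makes $s$ agree with $\pi$ on $D$. It changes
  neither $\bar s$ nor the action on the classes processed earlier. At the end,
  $G_i*s=H_i$ for all $i$.

  A component on $W$ contributes $\O(|W|^5)$ to the length, so the total is
  $\O(kn^5)$. A search of $\cC$ that stops after $|D|+2$ members either lists
  the whole saturated class or finds the two spare graphs. Hence all steps,
  including setting up and solving~(iii), take polynomial time.
\end{proof}

The structure of the group follows.

\begin{theorem}\label{thm:group}
  Let $n=|V|\ge4$. Through its action on components, $\Gamma_V$ is isomorphic to
  the group of all tuples $(\pi_\cC)\in\prod_{\cC\in\Cl_V}\Sym(\cC)$ for which
  there is $u\in\FF_2^V$ such that every $\pi_\cC$ has parity
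  $\sigma_\cC\cdot u$. In particular, there is an exact sequence
  \[
    1\longrightarrow\prod_{\cC\in\Cl_V}\Alt(\cC)\longrightarrow\Gamma_V
    \longrightarrow\ZZ_2^{\,n}\longrightarrow1 .
  \]
\end{theorem}

\begin{proof}
  By~(F2), the action of a sequence on the graphs on $V$ determines its tuple of
  actions on $\Cl_V$ and is determined by it. To see which tuples occur, apply
  Theorem~\ref{thm:criterion} to the list of all members of all classes of
  $\Cl_V$, padded with isolated vertices.

  For the class on a three-element set $W$, the vector $\sigma_\cC$ is the
  indicator of $W$. When $n\ge4$, sums of two such vectors give all vectors of
  weight two, so these indicators span $\FF_2^V$. Thus $u$ is determined by the
  tuple. The map from tuples to $u$ is a surjective homomorphism, and its kernel
  is the product of the alternating groups.
\end{proof}

\subsection{$\SLEP$ Is in $\NC^2$}

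The criterion mentions classes, which may be exponentially large. However, only
saturated classes have to be listed, and these are almost entirely present in
the input.

\begin{theorem}
  $\SLEP$ is in $\NC^2$.
\end{theorem}

\begin{proof}
  Compute the components of all input graphs, and check that those of $G_i$ and
  $H_i$ have the same vertex sets. Apply Theorem~\ref{thm:lep} in parallel to
  all pairs of components with equal vertex sets. This decides~(i) and groups
  the components by class. Condition~(ii) consists of equality tests.

  For each class $\cC$ that occurs, let $D$ be its intersection with the domain
  of $\pi$. Let $D^+$ consist of $D$ and all graphs $C*v$ with $C\in D$. Then
  $\cC$ is saturated exactly when $|D^+\setminus D|\le1$ and $D^+$ is closed
  under local complementation, and in that case $D^+=\cC$. The parities
  $\varepsilon_\cC$ and $\sigma_\cC(v)$ are obtained by counting inversions
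  modulo two. Finally, (iii) is a linear system over $\FF_2$ of polynomial size,
  whose solvability is decided by two rank computations in
  $\NC^2$~\cite{mulmuley87}. The algorithm has a constant number of stages, each
  in $\NC^2$.
\end{proof}

\subsection{Further Observations}

For a single graph, a sequence of length $\O(n)$ can replace any other. For all
graphs at once, the worst-case length is $2^{\binom n2}$ up to polynomial
factors.

\begin{corollary}
  For $n\ge4$, every element of $\Gamma_V$ is induced by a sequence of length
  $\O\bigl(n^52^{\binom n2}\bigr)$, and some elements require length
  $\Omega\bigl(2^{\binom n2}/\log n\bigr)$.
\end{corollary}

\begin{proof}
  The upper bound is Theorem~\ref{thm:criterion} with $k=2^{\binom n2}$. At
  least half of the graphs on $V$ are connected, and $m!/2\ge2^m$ for $m\ge5$.
  So Theorem~\ref{thm:group} gives $\log_2|\Gamma_V|\ge2^{\binom n2-1}$. There
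  are at most $(n+1)^\ell$ sequences of length at most $\ell$.
\end{proof}

The test gadgets also determine the complexity of comparing sequences.

\begin{theorem}
  $\SEP$ is $\coNP$-complete.
\end{theorem}

\begin{proof}
  A graph $G$ with $G*s\ne G*t$ certifies a negative instance. For hardness, let
  $\varphi$ be a 3-CNF formula with variables $y_1,\dots,y_m$. Use the setting
  of Section~\ref{sub:tests} with $V=S\cup\{y_1,\dots,y_m\}$, and fix $a\in S$.
  A graph in $X$ assigns true to $y_i$ when $y_i$ is adjacent to $a$. Every
  assignment arises in this way.

  The graphs in $X$ that make $y_i$ true form a union of $32$ sets $Z(J)$, with
  $J$ connected on $S\cup\{y_i\}$. By Lemma~\ref{lem:test} and~(\ref{eq:cost}),
  each clause defines a set of bounded cost. Let $Z$ be the intersection of
  these sets. For a fixed $\alpha\ne1$, a sequence $s$ that induces $\alpha_Z$
  can therefore be written down in polynomial time. It is equivalent to the
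  empty sequence exactly when $Z$ is empty, that is, when $\varphi$ is
  unsatisfiable.
\end{proof}

\section{Conclusions}

This work identifies the maps computed by fixed sequences of local
complementations. They are the maps that act on components by permuting their
classes, subject to a linear condition on parities. When the effect is
prescribed on a list of graphs, feasibility can be decided in $\NC^2$ and a
sequence can be built in polynomial time. Thus a gadget with prescribed initial
and final graphs need not be found by hand: after treating each input separately,
only injectivity and parity remain to be checked.

For graph states, one distinction matters. The local Clifford operation that
implements a local complementation depends on the current neighborhood of the
vertex. A common sequence for several graphs is therefore not, in general, a
common unitary for their states.

Two questions remain open. The bound $\O(n^5)$ for a 3-cycle is probably not
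tight, and the right exponent is unknown. It would also be interesting to
describe the group generated by the operations that pivot on a pair when it is an
edge and do nothing otherwise.

\end{document}
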